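\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\title{Proximal Hard Thresholding with a Bounded Loss:\\
Sparse Group Recovery from Random Matrices with\\
I.I.D.\ Entries and No Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the recovery of signals that lie in a known box and are sparse both element-wise and group-wise. The measurement matrix has i.i.d.\ entries with an arbitrary nondegenerate law, which may be unknown, may vary with the dimensions, and need not have any moments. For such matrices basis pursuit can miss even $1$-sparse signals. We modify proximal iterative hard thresholding by replacing its quadratic model with the one-coordinate sections of a bounded loss, and we finish with a few median sweeps. Let the $n$ coordinates form $q$ groups of size at most $w$, and let $p$ be the probability that two entries of the matrix differ. We prove that an absolute constant times
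\[
g\log(eq/g)+s\log(egw/s)+p^{-1}\log(2n)
\]
noiseless measurements suffice, with high probability, for the method to converge linearly to every signal with at most $s$ nonzero entries in at most $g$ groups. Under a small-ball condition, and with constants depending on it, the thresholding iteration also tolerates bounded noise and a constant fraction of arbitrary outliers. The first two terms are necessary for stable recovery when the entries are centered with unit variance, and the last is necessary for exact recovery when $p\le 1/2$.
\end{abstract}

\section{Introduction}\label{sec1}

Compressed sensing rests on the fact that an $s$-sparse vector in $\R^n$ can be recovered efficiently from about $s\log(en/s)$ random linear measurements \cite{CT,FR}. In applications such as multichannel imaging, the nonzero entries also cluster in a few groups and obey known bounds. Let $G_1,\dots,G_q$ be a partition of $\{1,\dots,n\}$ into groups of size at most $w$. All of this prior information is expressed by the model
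\begin{equation}\label{eq-model}
\min\ f(x)+\lambda\|x\|_0+\mu\|x\|_{2,0}\quad\text{s.t.}\quad x\in\Omega:=\{x\in\R^n\mid -l\le x\le u\}.
\end{equation}
Here $f$ measures the misfit, $\|x\|_0$ counts the nonzero entries, $\|x\|_{2,0}$ counts the nonzero groups, and $l,u\in[0,M]^n$ for some $0<M<\infty$.

The purpose of \eqref{eq-model} is to find a signal in
\[
\Sigma:=\{x\in\Omega\mid \|x\|_0\le s,\ \|x\|_{2,0}\le g\},\qquad 1\le g\le q,\quad g\le s\le\min\{gw,n\},
\]
from the data $b=Ax^*+\xi$, where $x^*\in\Sigma$, $A\in\R^{2m\times n}$ and $\xi$ is noise. We take an even number of rows because we will use them in pairs. We ask for \emph{uniform} recovery, which means that one draw of $A$ has to work for all $x^*\in\Sigma$. For Gaussian matrices, the natural number of measurements has the order
\begin{equation}\label{eq-H}
H:=g\log\frac{eq}{g}+s\log\frac{egw}{s}.
\end{equation}
Ordinary sparsity is the case $w=1$, $q=n$, $g=s$, in which $H$ has the order $s\log(en/s)$. We want to know how much of the Gaussian assumption an efficient method needs.

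\subsection{Convex Relaxation and Moment Assumptions}

Replacing the two counts in \eqref{eq-model} by norms gives the sparse group Lasso \cite{SFHT}. Its sample complexity for sub-Gaussian designs was studied by Cai, Zhang and Zhou \cite{CZZ}. For ordinary sparsity, Lecu\'e and Mendelson \cite{LM} showed that basis pursuit works under a small-ball condition together with control of about $\log n$ moments of the entries; see also \cite{DLR}. They proved that this moment assumption is nearly necessary for basis pursuit, even with i.i.d.\ entries. Normalizing the columns does not remove the obstruction \cite{Men}. In contrast, $\ell_0$ minimization succeeds with $O(s\log(en/s))$ measurements under the small-ball condition alone \cite{LM}, but it is a combinatorial search.

Sparse matrices are a second departure from the Gaussian case. They are usually handled through expansion \cite{BIR,MT}. Abdalla \cite{Abd} determined, for a wide range of sparsity levels, how sparse a Bernoulli matrix can be while still allowing recovery from the minimal number of measurements.

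\subsection{Hard Thresholding Methods}

Iterative hard thresholding recovers sparse vectors under the restricted isometry property \cite{BD}. Lu \cite{Lu} extended its penalized form to box constraints. For the two penalties together, Li, Bian and Toh \cite{LBT} gave difference-of-convex algorithms, while Hu et al.\ \cite{Hu} and Zhang et al.\ \cite{ZLLY} analyzed thresholding with decreasing thresholds under restricted isometry conditions. Our starting point is the method PIHT-SGB of Ye and Li \cite{YL}, which treats \eqref{eq-model} by thresholding first the entries and then the groups. Their analysis concerns convergence to a local minimizer, and their evidence for recovery comes from experiments with Gaussian matrices.

Less is known for heavier tails. Foucart and Lecu\'e \cite{FL} obtained uniform recovery by a thresholding method for subexponential entries. Methods based on robust estimates of the gradient \cite{FKK,ZZZW} treat a fixed signal under low-order moment assumptions. Li and Zhang \cite{LZ} designed a decoder for a fixed signal and stable laws of small index. These results leave the following question. \emph{Does efficient uniform recovery at the Gaussian number of measurements require any assumption on the tails of the entries?}

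We show that it does not when the entries are independent. Our only standing assumption is the following.

\begin{assumption}\label{ass}
The entries of $A$ are independent, and entries in the same column have the same law. With $p_j:=\Prob(A_{1j}\ne A_{2j})$, we have $p:=\min_jp_j>0$.
\end{assumption}

The laws may be discrete or continuous, sparse or dense, and without a mean. They may also depend on $m$ and $n$.

We make four contributions. First, we give a proximal hard thresholding method with a bounded loss (PIHT-BL). It uses $s$, $g$ and the box, and for noiseless data it needs no information on the laws. Second, we prove that under Assumption~\ref{ass} the method recovers all of $\Sigma$ from noiseless data, at a linear rate and with high probability, as soon as
\[
m\ge C\bigl(H+p^{-1}\log(2n)\bigr),
\]
where $C$ is an absolute constant (Theorem~\ref{thm-exact}). For rational data, the number of arithmetic operations is polynomial in the input length and the number of required digits. Third, under a small-ball condition and with a known noise level, we prove stability against bounded noise and a constant fraction of arbitrary outliers (Theorem~\ref{thm-stable}). Fourth, for i.i.d.\ entries, we show that $H$ is necessary for stable recovery if the entries are centered with unit variance, and that $p^{-1}\log n$ is necessary for exact recovery if $p\le1/2$ (Proposition~\ref{prop-lower}).

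For independent entries, this closes the gap between $\ell_0$ minimization and efficient decoding left by \cite{LM}. To our knowledge, the result is new even for ordinary sparsity and i.i.d.\ entries of bounded variance that satisfy a small-ball condition. Our theorems concern the distance to $x^*$, and we do not claim that the method minimizes \eqref{eq-model}.

Section~\ref{sec2} derives the proximal step and states the method. Section~\ref{sec3} contains the convergence and complexity analysis. Section~\ref{sec4} gives the lower bounds and a comparison with convex relaxation, and Section~\ref{sec5} concludes.

\medskip\noindent
Notations. We write $[n]=\{1,\dots,n\}$, $v_+=\max\{v,0\}$ and $\chi(v)=\min\{1,|v|\}$. The function $\chi$ is subadditive. The Euclidean norm is $\|\cdot\|$. For $T\subseteq[n]$ and $x\in\R^n$, put
\[
|T|_*:=\frac{|T|}{s}+\frac{\#\{i\mid G_i\cap T\ne\emptyset\}}{g},\qquad \|x\|_*:=|\supp(x)|_* .
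\]
The set function $|\cdot|_*$ is monotone and subadditive, and $\|x\|_*\le2$ on $\Sigma$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We use the conventions $\infty\cdot0=0$, $v/\infty=0$ and $1/0=\infty$.

\section{Proximal Operator and Solution Method}\label{sec2}

The thresholding rules for \eqref{eq-model} depend on the loss only through the gain that each coordinate offers by itself. In this section we apply them to a loss for which these gains are informative under every law.

\subsection{Proximal operator}

We first subtract the measurements in pairs. For $i\in[m]$ and $j\in[n]$, let
\[
a_{ij}:=A_{2i,j}-A_{2i-1,j},\qquad \bar b_i:=b_{2i}-b_{2i-1},\qquad \bar\xi_i:=\xi_{2i}-\xi_{2i-1}.
\]
Then $\bar b_i=\langle a_i,x^*\rangle+\bar\xi_i$, where $a_i=(a_{ij})_{j\in[n]}$. The $a_{ij}$ are independent and symmetric, the rows $a_i$ are identically distributed, and $\Prob(a_{ij}\neq0)=p_j$. Let $a_{\max}$ and $a_{\min}$ be the largest and the smallest nonzero value of $|a_{ij}|$ (both equal to $1$ if there is none), and let $\kappa:=a_{\max}/a_{\min}$.

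For a scale $t>0$, define
\[
F_t(x):=\frac1m\sum_{i=1}^m\rho\bigl(t(\bar b_i-\langle a_i,x\rangle)\bigr),\qquad
\rho(v):=\begin{cases}v^2,&|v|\le1,\\ 2-(2-|v|)^2,&1<|v|\le2,\\ 2,&|v|>2.\end{cases}
\]
This is a redescending loss of Hampel's type \cite{Ham}. Its derivative is $2$-Lipschitz and bounded by $2$ in modulus, and
\begin{equation}\label{eq-rho}
\chi(v)^2\le\rho(v)\le2\chi(v)^2,\qquad |\rho(v)-\rho(v')|\le2\chi(v-v'),\qquad|\rho'(v)-\rho'(v')|\le4\chi(v-v').
\end{equation}
Given $x\in\R^n$, let $f_j(v)$ be the value of $F_t$ at the point obtained from $x$ by replacing $x_j$ with $v$. Our proximal subproblem is
\begin{equation}\label{eq-sub}
\min_{y\in\Omega}\ \sum_{j=1}^nf_j(y_j)+\lambda\|y\|_0+\mu\|y\|_{2,0}.
\end{equation}
It is solved by two thresholding operations.

\begin{proposition}\label{prop-prox}
Let $\lambda,\mu>0$. Let $z_j$ minimize $f_j$ over $[-l_j,u_j]$, and let $\Delta_j:=f_j(0)-f_j(z_j)$. For $j\in G_i$, put
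\begin{equation}\label{eq-rule}
y_j=\begin{cases}z_j,&\text{if }\Delta_j>\lambda\text{ and }\sum_{j'\in G_i}(\Delta_{j'}-\lambda)_+>\mu,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Then $y$ solves \eqref{eq-sub}, and it can be computed with $O(nm\log(2m))$ arithmetic operations and comparisons.
\end{proposition}

\begin{proof}
The problem separates over the groups. Relative to $y_{G_i}=0$, a choice with nonempty support $T\subseteq G_i$ costs at least
\[
\mu-\sum_{j\in T}(\Delta_j-\lambda)\ge\mu-\sum_{j\in G_i}(\Delta_j-\lambda)_+ .
\]
If the right side is nonnegative, then zero is optimal. Otherwise \eqref{eq-rule} attains it. Each $f_j$ is piecewise quadratic with at most $4m$ breakpoints. We minimize it by sorting the breakpoints and updating its three coefficients from one piece to the next.
\end{proof}

\begin{remark}
Suppose that $F_t$ is replaced by $\frac12\|Ax-b\|^2$ and that $A$ has unit columns. Then $f_j(v)=\frac12(v-\tilde x_j)^2+\text{const}$, where $\tilde x=x+A^\top(b-Ax)$, and $2\Delta_j=\tilde x_j^2-(z_j-\tilde x_j)^2$. The first test in \eqref{eq-rule} becomes the rule of \cite{Lu}. If $\tilde x\in\Omega$, the whole of \eqref{eq-rule} becomes the step of PIHT-SGB with step size one. When $\tilde x\notin\Omega$, the group test in \cite[Section 2.1]{YL} uses $z_j^2$ in place of $2\Delta_j$, and it can then miss the proximal point. For $n=1$, $\Omega=[-1,1]$, $\lambda=\mu=1$ and $\tilde x=10$, it returns $0$ with value $50$, whereas the point $1$ has value $42.5$. We therefore use the gains in both tests.
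\end{remark}

\subsection{Solution method: PIHT-BL}

The method solves \eqref{eq-sub} once at each scale and then doubles $t$. Tightening a robust loss in this way goes back to graduated nonconvexity \cite{BZ}. Robust losses have also been combined with hard thresholding to handle impulsive noise \cite{CB}. Here the loss protects against the entries of the matrix itself.

When the matrix is very sparse, the analysis of this iteration leaves a small set of coordinates uncontrolled. We correct them with the median sweep
\begin{equation}\label{eq-med}
\mathcal M(x)_j:=\operatorname{med}\Bigl\{\frac{\bar b_i-\sum_{j'\ne j}a_{ij'}x_{j'}}{a_{ij}}\ \Bigm|\ i\in[m],\ a_{ij}\ne0\Bigr\},\qquad j\in[n].
\end{equation}
Here $\operatorname{med}$ is the lower median of the list, and it is $0$ for an empty list. Such sweeps come from expander decoding \cite{SS,BIR,MT}.

\begin{algorithm}[H]
\caption{PIHT-BL.}\label{alg}
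Choose $\gamma\in(0,1)$ and $\bar t\in(0,\infty]$. Set $\lambda=\gamma/s$, $\mu=\gamma/g$ and $x^0=0$.

(1) For $k=0,1,\dots$, let
\[
t_k:=\min\Bigl\{\frac{2^k\gamma}{sMa_{\max}},\ \bar t\Bigr\},
\]
and let $x^{k+1}$ be the solution \eqref{eq-rule} of \eqref{eq-sub} with $x=x^k$ and $t=t_k$.

(2) For noisy data, return the last iterate $x^k$. For noiseless data, return $\hat x^k:=\mathcal M^J(x^k)$, the result of $J:=\lceil\log_2m\rceil$ median sweeps.
\end{algorithm}

With these parameters, the penalty in \eqref{eq-sub} equals $\gamma\|y\|_*$.

\section{Convergence and Complexity Analysis}\label{sec3}

Assumption~\ref{ass} is in force throughout this section. We measure errors by a quantity that adapts to the laws:
\[
\Psi_j(v):=\E\,\chi(va_{1j})^2,\qquad V(d):=\sum_{j=1}^n\Psi_j(d_j).
\]
This is the truncated second moment familiar from the three-series theorem. It behaves like $\|d\|^2$ for Gaussian entries and like $\|d\|_1$ for Cauchy entries when $d$ is small, and like $p\|d\|_0$ for sparse i.i.d.\ entries when the nonzero $d_j$ are large. Each $\Psi_j$ is even, continuous and nondecreasing on $[0,\infty)$, with $\Psi_j(0)=0$ and limit $\Psi_j(\infty)=p_j\le1$. Moreover,
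\begin{equation}\label{eq-double}
V(td)\le4V(d)\qquad\text{for }0\le t\le2 .
\end{equation}

We first prove a uniform lower bound for the model in \eqref{eq-sub}, which replaces the restricted isometry property. We then show that one step restores the bound on $V$ that is lost by doubling the scale, and we deduce the recovery theorems.

\subsection{A uniform estimate for the subproblem}

The idea is to split each row into small and large entries. The small entries are bounded, so their cross terms concentrate. Nothing is known about the values of the large entries. However, they rarely share a row, and the loss is bounded, so their values never enter the estimate.

We begin with a single row, whose entries we write as $(a_j)_{j\in[n]}$. Fix $T\subseteq[n]$ and an \emph{envelope} $\bar v\in(0,\infty]^T$. Call $j\in T$ \emph{large} if $\bar v_j|a_j|>1/4$, and \emph{small} otherwise. Put $B_j=\bar v_ja_j$ for small $j$ and $B_j=0$ for large $j$, so that $|B_j|\le1/4$. Let $Z$ be the number of large indices. For $\alpha,\beta\in[-1,1]^T$, define
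\[
R=\sum_{j\in T}B_j^2,\qquad U(\alpha)=\sum_{j\in T}\alpha_jB_j,\qquad W(\beta)=\sum_{j\in T}\beta_jB_j,\qquad Q(\alpha,\beta)=\sum_{j\in T}\alpha_j\beta_jB_j^2 .
\]
With $\chi_+(v):=\chi((|v|-\frac14)_+)$, define further
\begin{align*}
S(\beta)&:=|W|+R+Z,\\
\Phi(\alpha,\beta)&:=\rho'(U)W-2Q-24\Bigl[(|W|+R)\ind_{\{Z\ge1\}}+R\chi_+(U)+Z\chi(U)+Z\ind_{\{Z\ge2\}}\Bigr].
\end{align*}
Note that $|\Phi(\alpha,\beta)|\le50S(\beta)$.

\begin{lemma}\label{lem-row}
Let $\nu\in\R$, and let $d,h\in\R^n$ be supported in $T$ with $|d_j|,|h_j|\le\bar v_j$. Put $\alpha_j=d_j/\bar v_j$, $\beta_j=h_j/\bar v_j$ and $N_j=\nu+\sum_{j'\ne j}d_{j'}a_{j'}$. Then
\[
\sum_{j\in T}\bigl[\rho(N_j+h_ja_j)-\rho(N_j)-\rho(h_ja_j)\bigr]\ge\Phi(\alpha,\beta)-24\chi(\nu)S(\beta).
\]
\end{lemma}

\begin{proof}
Denote the $j$th summand by $D_j$, and let $r=\nu+\sum_jd_ja_j$.

Let $j$ be small. Then $d_ja_j=\alpha_jB_j$ and $h_ja_j=\beta_jB_j$; this also holds if $\bar v_j=\infty$, because then $a_j=0$. If $|r|\le1/2$, all three arguments of $\rho$ lie in $[-1,1]$, and
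\[
D_j=2N_j\beta_jB_j=\rho'(r)\beta_jB_j-2\alpha_j\beta_jB_j^2 .
\]
For any $r$, the Lipschitz continuity of $\rho'$ gives
$D_j\ge\rho'(N_j)\beta_jB_j-2B_j^2\ge\rho'(r)\beta_jB_j-4B_j^2$. Hence
\begin{equation}\label{eq-small}
\sum_{j\text{ small}}D_j\ge\rho'(r)W-2Q-6R\,\ind_{\{|r|>1/2\}} .
\end{equation}
If $Z=0$, then $r=\nu+U$. Together with \eqref{eq-rho}, this yields
\begin{equation}\label{eq-r}
|\rho'(r)-\rho'(U)|\le4\chi(\nu)+4\cdot\ind_{\{Z\ge1\}},\qquad
\ind_{\{|r|>1/2\}}\le4\chi(\nu)+4\chi_+(U)+\ind_{\{Z\ge1\}} .
\end{equation}

Now let $j$ be large. By \eqref{eq-rho}, $|D_j|\le4\chi(N_j)$. If $Z=1$, then $N_j=\nu+U$. Therefore
\begin{equation}\label{eq-large}
\sum_{j\text{ large}}D_j\ge-4Z\bigl(\chi(\nu)+\chi(U)+\ind_{\{Z\ge2\}}\bigr).
\end{equation}
Combining \eqref{eq-small}, \eqref{eq-r} and \eqref{eq-large} proves the lemma.
\end{proof}

The next lemma shows that the mean of $\Phi$ can be negative only to a higher order than the size of the envelope.

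\begin{lemma}\label{lem-mean}
Let $\zeta:=\sum_{j\in T}\Psi_j(\bar v_j)\le11$. For all $\alpha,\beta\in[-1,1]^T$,
\[
\E R\le\zeta,\qquad\E U^2\le\zeta,\qquad\E Z\le16\zeta,\qquad\E e^{S(\beta)}\le C,\qquad\E\Phi(\alpha,\beta)\ge-C\zeta^{3/2}.
\]
\end{lemma}

\begin{proof}
The $B_j$ are independent and symmetric. Moreover, $\E B_j^2\le\Psi_j(\bar v_j)$ and $\Prob(j\text{ large})\le16\Psi_j(\bar v_j)$. This gives the first three bounds.

A random variable $X$ with $|X|\le1$ satisfies $\E e^{3X}\le\exp(3\E X+C\E X^2)$. Applying this to the summands of $\pm W$, $R$ and $Z$ bounds $\E e^{3|W|}$, $\E e^{3R}$ and $\E e^{3Z}$ by $C$. H\"older's inequality then gives $\E e^S\le C$.

For the last bound, let $U_j,W_j,R_j$ be the sums $U,W,R$ without their $j$th terms. They are independent of $a_j$, and $\E U_j^2,\E W_j^2,\E R_j\le\zeta$. Since $\E B_j=0$,
\[
\E[\rho'(U)W-2Q]=\sum_{j\in T}\beta_j\,\E\bigl[\bigl(\rho'(U)-\rho'(U_j)-2\alpha_jB_j\bigr)B_j\bigr].
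\]
The inner bracket vanishes if $|U_j|\le3/4$, and its modulus is always at most $4|B_j|$. By Chebyshev's inequality, the sum is at least $-8\zeta^2$.

If $j$ is large, then $B_j=0$. Also, $\chi_+(U)\le|U_j|$ for every $j$. Thus
\begin{align*}
\E\bigl[(|W|+R)\ind_{\{Z\ge1\}}+Z\chi(U)\bigr]&\le\sum_{j\in T}\Prob(j\text{ large})\,\E\bigl[|W_j|+R_j+|U_j|\bigr]\le16\zeta(2\sqrt\zeta+\zeta),\\
\E[R\chi_+(U)]&\le\sum_{j\in T}\E B_j^2\ \E|U_j|\le\zeta^{3/2},\\
\E[Z\ind_{\{Z\ge2\}}]&\le\E[Z(Z-1)]\le(16\zeta)^2 .
\end{align*}
As $\zeta\le11$, each of these terms is at most $C\zeta^{3/2}$.
\end{proof}

We now return to all $m$ rows, and we write $\Eh$ for the average over $i\in[m]$. Given $d\in\R^n$ and $\nu\in\R^m$, define
\begin{equation}\label{eq-Gamma}
N_{ij}:=\nu_i+\sum_{j'\ne j}d_{j'}a_{ij'},\qquad\Gamma_j(v):=\Eh\bigl[\rho(N_{ij}+va_{ij})-\rho(N_{ij})\bigr].
\end{equation}
For $d=t(x^*-x)$ and $\nu=t\bar\xi$, these functions describe the subproblem \eqref{eq-sub}, because
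\begin{equation}\label{eq-fGamma}
f_j(y_j)-f_j(x_j^*)=\Gamma_j\bigl(t(x^*_j-y_j)\bigr).
\end{equation}

\begin{proposition}\label{prop-unif}
There is an absolute constant $C_0$ with the following property. For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that for $m\ge C_\varepsilon H$ the following event has probability at least $1-e^{-m/C_\varepsilon}$. For all $\nu\in\R^m$ and $d,h\in\R^n$ with
\[
\Eh\chi(\nu_i)\le1/C_\varepsilon,\qquad|\supp(d)\cup\supp(h)|_*\le10,\qquad V(d)+V(h)\le1,
\]
we have
\begin{enumerate}
\item[(i)] $\Eh\sum_j\chi(h_ja_{ij})^2\ge V(h)-\varepsilon$;
\item[(ii)] $\sum_j\Gamma_j(h_j)\ge V(h)-C_0\bigl(V(d)+V(h)\bigr)^{3/2}-\varepsilon$;
\item[(iii)] $\Gamma_j(v)\ge\frac12\Psi_j(v)-66V(d)-\varepsilon$ for all $j\in[n]$ and $v\in\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$. We prove (i)--(iii) with $C\delta$ in place of $\varepsilon$, which suffices.

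\textbf{Step 1: finitely many envelopes.} For $j\in[n]$ and an integer $k\ge0$, let
\[
I_{j,k}:=\{v\ge0\mid k\delta/s\le\Psi_j(v)<(k+1)\delta/s\}.
\]
A \emph{configuration} consists of a set $T$ with $|T|_*\le10$ and integers $k_j\ge0$, $j\in T$, such that $\sum_jk_j\le s/\delta$ and every $I_{j,k_j}$ is nonempty. By continuity and monotonicity, $I_{j,k_j}=[\underline v_j,\bar v_j)$ with $0\le\underline v_j<\bar v_j\le\infty$, and
\begin{equation}\label{eq-cell}
k_j\delta/s\le\Psi_j(\underline v_j)\le\Psi_j(\bar v_j)\le(k_j+1)\delta/s .
\end{equation}
We use $\bar v$ as the envelope. Since $|T|\le10s$, it satisfies $\zeta\le1+10\delta\le11$.

A pair $(d,h)$ as in the statement determines a configuration: take $T=\supp(d)\cup\supp(h)$ and choose $k_j$ with $\max\{|d_j|,|h_j|\}\in I_{j,k_j}$. For this configuration,
\begin{equation}\label{eq-zeta}
\zeta\le V(d)+V(h)+10\delta .
\end{equation}

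To choose $T$, we first choose at most $10g$ groups and then at most $10s$ of their elements. There are at most $(eq/g)^{10g}(egw/s)^{10s}=e^{10H}$ ways to do so. For each $T$ there are at most $2^{s/\delta+10s}$ vectors $(k_j)$.

\textbf{Step 2: the event.} By Lemma~\ref{lem-mean} and the inequality $v_+\le e^v$, there is $\Lambda\ge1$, depending only on $\delta$, such that $\E(S(\beta)-\Lambda)_+\le\delta$ for all configurations and all $\beta$. Put $\delta'=\delta/(\Lambda+2)^2$. Let $\mathcal N\subset[-1,1]$ be a fixed finite $\delta'$-net that contains $\pm1$. For each configuration and all $\alpha,\beta\in\mathcal N^T$, consider the following functions of one row:
\begin{equation}\label{eq-list}
\Phi(\alpha,\beta),\qquad(S(\beta)-\Lambda)_+,\qquad\chi(U(\alpha))^2,\qquad R,\qquad Z,\qquad\sum_{j\in T}\chi(\underline v_ja_j)^2 .
\end{equation}
The last one is at most $R+Z$. So each is bounded in modulus by $50S(\beta)$ or by $50S(\alpha)$, and its subexponential norm is at most $C$ by Lemma~\ref{lem-mean}. By Bernstein's inequality \cite[Section 2.8]{Ver}, its average over the $m$ rows differs from its mean by more than $\delta$ with probability at most $2e^{-c\delta^2m}$.

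Since $s\le H$, the total number of functions in \eqref{eq-list} is at most $e^{C'H}$, where $C'$ depends only on $\delta$. Hence, if $C_\varepsilon$ is large enough and $m\ge C_\varepsilon H$, all these averages are within $\delta$ of their means with probability at least $1-e^{-m/C_\varepsilon}$. We work on this event, and we also require $C_\varepsilon\ge\Lambda/\delta$.

\textbf{Step 3: from the net to the cube.} Fix a configuration. The function $\beta\mapsto\Eh(S(\beta)-\Lambda)_+$ is convex, and it is at most $2\delta$ at the vertices of $[-1,1]^T$. So it is at most $2\delta$ on the whole cube. For arbitrary weights $\omega_i\in[0,1]$, it follows that
\begin{equation}\label{eq-ui}
\Eh[\omega_iS(\beta)]\le\Lambda\,\Eh\omega_i+2\delta\qquad\text{for all }\beta\in[-1,1]^T .
\end{equation}
In particular, $\Eh S(\beta)\le\Lambda+2$ and $\Eh[\chi(\nu_i)S(\beta)]\le3\delta$.

Given $\alpha,\beta\in[-1,1]^T$, choose $\alpha',\beta'\in\mathcal N^T$ within distance $\delta'$ in each coordinate. Let $U',W',Q'$ be the corresponding sums. We have $|U-U'|\le\delta'S((\alpha-\alpha')/\delta')$, the analogous bound for $|W-W'|$, and $|Q-Q'|\le2\delta'R$. Hence $\Eh|U-U'|$, $\Eh|W-W'|$ and $\Eh|Q-Q'|$ are at most $2\delta/(\Lambda+2)$. Since $\rho'$, $\chi$ and $\chi_+$ are bounded and Lipschitz,
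\[
|\Phi(\alpha,\beta)-\Phi(\alpha',\beta')|\le C\bigl(|W-W'|+|Q-Q'|+\chi(U-U')S(\beta)\bigr).
\]
By \eqref{eq-ui} with the weights $\chi(U-U')$, the right side has average at most $C\delta$. The function $\chi^2$ is Lipschitz as well. Lemma~\ref{lem-mean} now gives, for all $\alpha,\beta\in[-1,1]^T$,
\begin{equation}\label{eq-cube}
\Eh\Phi(\alpha,\beta)\ge-C\zeta^{3/2}-C\delta,\qquad\Eh\chi(U(\alpha))^2\le\zeta+C\delta .
\end{equation}

\textbf{Step 4: the three estimates.} For (i), use the configuration of $(0,h)$. By \eqref{eq-cell},
\[
\Eh\sum_j\chi(h_ja_{ij})^2\ge\Eh\sum_{j\in T}\chi(\underline v_ja_{ij})^2\ge\sum_{j\in T}\Psi_j(\underline v_j)-\delta\ge V(h)-11\delta .
\]

For (ii), use the configuration of $(d,h)$ and average Lemma~\ref{lem-row} over the rows:
\[
\sum_j\Gamma_j(h_j)\ge\Eh\sum_j\rho(h_ja_{ij})+\Eh\Phi(\alpha,\beta)-24\,\Eh[\chi(\nu_i)S(\beta)].
\]
The claim follows from $\rho\ge\chi^2$, (i), \eqref{eq-ui}, \eqref{eq-cube} and \eqref{eq-zeta}.

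For (iii), use the configuration of $(d,0)$. In a row with $Z=0$ we have $|N_{ij}|\le|\nu_i|+|U|+\sqrt R$ for every $j\in[n]$. So in every row,
\[
\chi(N_{ij})^2\le Z+3\bigl(\chi(\nu_i)+\chi(U)^2+R\bigr).
\]
Averaging gives $\Eh\chi(N_{ij})^2\le22\zeta+C\delta\le22V(d)+C\delta$. By \eqref{eq-rho} and the subadditivity of $\chi$,
\[
\rho(N_{ij}+va_{ij})-\rho(N_{ij})\ge\tfrac12\chi(va_{ij})^2-3\chi(N_{ij})^2 .
\]
Finally, apply (i) to the vector whose only nonzero entry is $v$, in position $j$, paired with the zero vector. This is allowed because $\Psi_j\le1$, and it gives $\Eh\chi(va_{ij})^2\ge\Psi_j(v)-11\delta$. This proves (iii).
\end{proof}

\subsection{Convergence and complexity}

Fix an absolute constant $\eta_0\in(0,1/4000]$ such that
\begin{equation}\label{eq-eta}
C_0(601\eta)^{3/2}\le\eta/2000\qquad\text{for all }0<\eta\le\eta_0,
\end{equation}
and put $\gamma_0:=\eta_0/100$. Given $\gamma\in(0,\gamma_0]$, we set
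\[
\eta:=100\gamma,\qquad\varepsilon:=\eta/2000,\qquad K_\gamma:=3C_\varepsilon,
\]
and we let $\mathcal E$ be the event of Proposition~\ref{prop-unif}. The constant $K_\gamma$ depends only on $\gamma$.

The next iterate is not known in advance to be sparse or close to $x^*$. We deal with this by cutting its error into pieces, which is possible because the model is a sum over coordinates.

\begin{lemma}\label{lem-step}
Suppose that $\mathcal E$ holds. Let $x^*\in\Sigma$, $x\in\R^n$ and $t>0$ satisfy
\[
\|x\|_*\le3,\qquad V(t(x^*-x))\le\eta,\qquad\Eh\chi(t\bar\xi_i)\le1/C_\varepsilon .
\]
Then every solution $y$ of \eqref{eq-sub} with $\lambda=\gamma/s$ and $\mu=\gamma/g$ satisfies $\|y\|_*\le3$ and $V(t(x^*-y))\le\eta/4$.
\end{lemma}

\begin{proof}
Put $d=t(x^*-x)$, $h=t(x^*-y)$ and $\nu=t\bar\xi$. Then $\|d\|_*\le5$ and $\|h\|_*\le2+\|y\|_*$. Since $x^*$ is feasible for \eqref{eq-sub}, identity \eqref{eq-fGamma} gives
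\begin{equation}\label{eq-basic}
\sum_j\Gamma_j(h_j)+\gamma\|y\|_*\le\gamma\|x^*\|_*\le2\gamma .
\end{equation}

Call $j\in\supp(h)$ \emph{heavy} if $\Psi_j(h_j)>300\eta$. For such $j$, Proposition~\ref{prop-unif}(iii), applied to the pair $(d,0)$, gives
\begin{equation}\label{eq-heavy}
\Gamma_j(h_j)\ge\tfrac12\Psi_j(h_j)-67\eta\ge\tfrac14\Psi_j(h_j).
\end{equation}

List the other indices of $\supp(h)$ group by group, and cut the list into consecutive pieces. Close the current piece $T$ as soon as $\sum_{j\in T}\Psi_j(h_j)\ge300\eta$ or $|T|_*\ge3$. One index adds at most $300\eta$ to the first quantity and at most $2$ to the second. Thus every piece satisfies $\sum_{j\in T}\Psi_j(h_j)\le600\eta$ and $|T|_*\le5$. Proposition~\ref{prop-unif}(ii) applies to $d$ and the restriction of $h$ to $T$. With \eqref{eq-eta}, it gives
\begin{equation}\label{eq-piece}
\sum_{j\in T}\Gamma_j(h_j)\ge\sum_{j\in T}\Psi_j(h_j)-\frac{\eta}{1000}.
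\end{equation}

Let $P_1$ pieces be closed by the first rule, and let $P_2$ further pieces be closed by the second. Then $P_1\le V(h)/(300\eta)$. Each cut increases the total count of groups met by the pieces by at most one. Hence $3P_2\le\|h\|_*+P_1+P_2$. The number of pieces is therefore at most
\[
1+P_1+P_2\le1+\tfrac32P_1+\tfrac12\|h\|_*\le2+V(h)/\eta+\|y\|_* .
\]
Summing \eqref{eq-heavy} and \eqref{eq-piece}, and inserting the result into \eqref{eq-basic}, we obtain
\[
0.249\,V(h)+0.9\,\gamma\|y\|_*\le2.2\,\gamma .
\]
Consequently $\|y\|_*\le3$ and $V(h)\le9\gamma\le\eta/4$.
\end{proof}

This yields an error bound that holds for every law.

\begin{theorem}\label{thm-inv}
Let Assumption~\ref{ass} hold, let $\gamma\in(0,\gamma_0]$, and let $m\ge K_\gamma H$. With probability at least $1-e^{-m/K_\gamma}$, the following holds for all $x^*\in\Sigma$, all $\sigma\ge0$, and all $\xi\in\R^{2m}$ with at most $m/K_\gamma$ entries of modulus greater than $\sigma$. The iterates of Algorithm~\ref{alg} with $\bar t=1/(K_\gamma\sigma)$ satisfy
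\[
\|x^k\|_*\le3,\qquad V\bigl(t_k(x^*-x^k)\bigr)\le100\gamma\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
We work on $\mathcal E$. At most $m/K_\gamma$ entries of $\bar\xi$ exceed $2\sigma$ in modulus. Hence $\Eh\chi(t_k\bar\xi_i)\le3/K_\gamma=1/C_\varepsilon$ for every $k$.

Suppose that $V(t_0x^*)>\eta$. By continuity, $V(tx^*)=\eta$ for some $t\in(0,t_0)$. Proposition~\ref{prop-unif}(i) then gives
\[
\eta-\varepsilon\le\Eh\sum_j\chi(tx_j^*a_{ij})^2\le s(t_0Ma_{\max})^2\le\gamma,
\]
which is false. So the claim holds for $k=0$. Since $t_{k+1}\le2t_k$, Lemma~\ref{lem-step} and \eqref{eq-double} carry it from $k$ to $k+1$.
\end{proof}

Under a small-ball condition, $V$ controls the Euclidean norm. The level $1$ in the next theorem is only a normalization.

\begin{theorem}\label{thm-stable}
Let Assumption~\ref{ass} hold, and suppose that $\Prob(|A_{1j}-A_{2j}|\ge1)\ge\theta>0$ for all $j$. Let $\gamma=\min\{\gamma_0,\theta/200\}$ and $m\ge K_\gamma H$. With probability at least $1-e^{-m/K_\gamma}$, the following holds for all $x^*\in\Sigma$, all $\sigma\ge0$, and all $\xi$ with at most $m/K_\gamma$ entries of modulus greater than $\sigma$. The iterates of Algorithm~\ref{alg} with $\bar t=1/(K_\gamma\sigma)$ satisfy
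\[
\|x^k-x^*\|\le\max\Bigl\{2^{-k}\,\frac{sMa_{\max}}{\gamma},\ K_\gamma\sigma\Bigr\}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
The hypothesis gives $\Psi_j(v)\ge\theta\chi(v)^2$. Let $d=t_k(x^*-x^k)$. By Theorem~\ref{thm-inv}, $\sum_j\chi(d_j)^2\le100\gamma/\theta\le1/2$. Hence $|d_j|<1$ for all $j$, and so $\|d\|^2=\sum_j\chi(d_j)^2\le1$. This means that $\|x^k-x^*\|\le1/t_k$.
\end{proof}

If some $p_j$ are small, the bound on $V$ allows a set of inaccurate coordinates. Such a set $E$ has small weight
\[
\pi(E):=\sum_{j\in E}p_j .
\]
The next lemma shows that the median sweeps remove it. Part (ii) is a weighted version of the argument of Sipser and Spielman \cite{SS}.

\begin{lemma}\label{lem-med}
With probability at least $1-5ne^{-pm/24}$, the following statements hold.
\begin{enumerate}
\item[(i)] $\Psi_j(1/a_{\min})\ge p_j/2$ for all $j\in[n]$.
\item[(ii)] Let $\xi=0$ and $x,x^*\in\R^n$. Put $E=\supp(x-x^*)$ and $E'=\supp(\mathcal M(x)-x^*)$. If $\pi(E)\le1/2000$, then $\pi(E')\le\pi(E)/2$.
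\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $ne^{-pm/24}\le1$.

(i) Let $c_j>0$ be a median of $|a_{1j}|$ conditioned on $a_{1j}\ne0$. Both $\Prob(|a_{1j}|\ge c_j)$ and $\Prob(0<|a_{1j}|\le c_j)$ are at least $p_j/2$. Except with probability $ne^{-pm/2}$, each column $j$ has a nonzero entry of modulus at most $c_j$. Then $a_{\min}\le c_j$, and $\Psi_j(1/a_{\min})\ge\Psi_j(1/c_j)\ge p_j/2$.

(ii) Let $n_j$ be the number of nonzero entries $a_{ij}$ in column $j$. By Chernoff's bound, except with probability $2ne^{-pm/8}$,
\begin{equation}\label{eq-deg}
mp_j/2\le n_j\le2mp_j\qquad\text{for all }j .
\end{equation}
For $L\subseteq[n]$, let $Y(L)$ count the nonzero entries in the columns $L$ that share their row with another nonzero entry in the columns $L$. A given row has at least $k$ nonzero entries in these columns with probability at most $\pi(L)^k/k!$. If $\pi(L)\le1/200$, it follows that
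\[
\E e^{Y(L)}\le\Bigl(1+\sum_{k\ge2}\frac{(e\pi(L))^k}{k!}\Bigr)^m\le\exp\bigl(me^2\pi(L)^2\bigr)\le e^{m\pi(L)/24}.
\]
By Markov's inequality, $\Prob(Y(L)\ge m\pi(L)/12)\le e^{-m\pi(L)/24}$. The sum of these bounds over all nonempty $L$ is at most $(1+e^{-pm/24})^n-1\le2ne^{-pm/24}$. Except with this probability,
\begin{equation}\label{eq-coll}
Y(L)<m\pi(L)/12\qquad\text{whenever }0<\pi(L)\le1/200 .
\end{equation}

Assume \eqref{eq-deg} and \eqref{eq-coll}. A ratio in \eqref{eq-med} equals $x_j^*$ unless its row has a nonzero entry in a column of $E\setminus\{j\}$. For $j\in E'$, at least $n_j/2\ge mp_j/4$ of the rows used by column $j$ must have such an entry. The columns $E$ meet at most $2m\pi(E)$ rows, so $p_j\le8\pi(E)$ for all $j\in E'$.

Suppose that $\pi(E')>\pi(E)/2$. Adding indices one at a time, we find $E''\subseteq E'$ with $\pi(E)/2<\pi(E'')\le9\pi(E)$. The set $L=E\cup E''$ satisfies $0<\pi(L)\le10\pi(E)\le1/200$ and $\pi(L)\le3\pi(E'')$. Counting only the entries in the columns $E''$, we get
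\[
Y(L)\ge m\pi(E'')/4\ge m\pi(L)/12,
\]
which contradicts \eqref{eq-coll}. The three exceptional probabilities sum to at most $5ne^{-pm/24}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-exact}
There are absolute constants $c,C>0$ with the following property. Let Assumption~\ref{ass} hold, and let
\[
m\ge C\Bigl(g\log\frac{eq}{g}+s\log\frac{egw}{s}+\frac{\log(2n)}{p}\Bigr).
\]
Then, with probability at least $1-e^{-cpm}$, the following holds for all $x^*\in\Sigma$. Given $b=Ax^*$, Algorithm~\ref{alg} with $\gamma=\gamma_0$ and $\bar t=\infty$ satisfies
\begin{equation}\label{eq-rate}
\|\hat x^k-x^*\|_\infty\le2^{-k}\,\frac{M}{\gamma_0}\,(n\kappa)^{J+1}\qquad\text{for all }k\ge0 .
\end{equation}
In particular, for $0<\epsilon\le M/2$, accuracy $\epsilon$ is reached after
\[
O\bigl(\log(M/\epsilon)+\log m\,\log(n\kappa)\bigr)
\]
iterations and $J=\lceil\log_2m\rceil$ sweeps, each of which takes $O(nm\log m)$ arithmetic operations and comparisons.
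\end{theorem}

\begin{proof}
For large $C$ and small $c$, the events of Theorem~\ref{thm-inv} and Lemma~\ref{lem-med} hold together with probability at least $1-e^{-cpm}$. Fix $x^*\in\Sigma$ and $k\ge0$, and let
\[
E:=\{j\mid t_k|x_j^k-x_j^*|\ge1/a_{\min}\}.
\]
By Lemma~\ref{lem-med}(i) and Theorem~\ref{thm-inv} with $\sigma=0$,
\[
\pi(E)\le2V\bigl(t_k(x^*-x^k)\bigr)\le2\eta_0\le1/2000 .
\]
Let $x'$ agree with $x^k$ on $E$ and with $x^*$ elsewhere. By Lemma~\ref{lem-med}(ii), the support of $\mathcal M^J(x')-x^*$ has weight at most $2^{-J}/2000<1/m\le p$. This support is therefore empty, that is, $\mathcal M^J(x')=x^*$.

Each ratio in \eqref{eq-med} is $n\kappa$-Lipschitz in $x$ for the maximum norm, and the median is $1$-Lipschitz. Since $\|x^k-x'\|_\infty\le1/(t_ka_{\min})$, we obtain
\[
\|\hat x^k-x^*\|_\infty=\|\mathcal M^J(x^k)-\mathcal M^J(x')\|_\infty\le\frac{(n\kappa)^J}{t_ka_{\min}}=2^{-k}\,\frac{sM\kappa}{\gamma_0}\,(n\kappa)^J .
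\]
As $s\le n$, this gives \eqref{eq-rate}. The cost of an iteration is given by Proposition~\ref{prop-prox}, and a sweep needs one residual vector and $n$ medians.
\end{proof}

For rational data, $\log\kappa$ is at most a constant times the input length, so the number of operations is polynomial. The tails of the entries and the size of the box affect only the number of iterations, through $\log\kappa$ and $\log M$.

\section{Lower Bounds and Comparison}\label{sec4}

In this section the entries of $A$ are i.i.d., all groups have size $w$, and $\Omega=[-M,M]^n$.

\subsection{The number of measurements}

Standard counting and volume arguments show that both $H$ and $p^{-1}\log n$ are needed.

\begin{proposition}\label{prop-lower}
The following statements hold.
\begin{enumerate}
\item[(i)] If $0<p\le1/2$ and $m\le(8p)^{-1}\log n$, then, with probability tending to one as $n\to\infty$, two different $1$-sparse signals in $\Sigma$ have the same measurements.
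\item[(ii)] Let the entries have mean zero and variance one. Let $K\ge1$ and $\sigma=M/(5K)$. Suppose that, with probability at least $1/2$, there is a map $\mathcal D$ such that $\|\mathcal D(Ax+\xi)-x\|\le K\sigma$ for all $x\in\Sigma$ and $\|\xi\|_\infty\le\sigma$. Then $m\ge cH/\log(2K)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The squared masses of the atoms of the law sum to $1-p$, so some atom has mass at least $1-p$. A column consists only of this atom with probability at least $(1-p)^{2m}\ge e^{-4pm}\ge n^{-1/2}$. With probability tending to one there are two such columns, and they are equal.

(ii) For $1\le k\le N$, the unit ball of $\R^N$ contains at least $\exp(ck\log(eN/k))$ vectors that are $k$-sparse and have pairwise distances at least $1/2$. Indeed, if $N<8k$, we take $2^k$ separated points in a $k$-dimensional unit ball. If $N\ge8k$, we take the normalized indicator vectors of at least $(N/4k)^{k/2}$ sets of size $k$ whose pairwise intersections are smaller than $k/2$ \cite[Lemma 10.12]{FR}.

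Apply this with $(N,k)=(q,g)$, using one coordinate in each group, and with $(N,k)=(gw,s)$, using $g$ fixed groups. Scale the larger family by $M$. We obtain $\mathcal X\subseteq\Sigma$ with $|\mathcal X|\ge e^{cH}$, with norms at most $M$, and with pairwise distances at least $M/2>2K\sigma$.

With probability at least $3/4$, the average of $\|Ax\|^2$ over $\mathcal X$ is at most $8mM^2$. Fix such a matrix for which $\mathcal D$ exists. The cubes $Ax+[-\sigma,\sigma]^{2m}$, $x\in\mathcal X$, are then disjoint. At least half of them lie in the ball of radius $\sqrt{2m}(\sqrt8M+\sigma)$ about the origin. Comparing volumes gives $|\mathcal X|\le2(CK)^{2m}$, and the claim follows.
\end{proof}

For $p>1/2$, the term $p^{-1}\log(2n)$ is at most $2H$. Part (ii) concerns stable recovery. Without stability, exhaustive search needs only $2s$ measurements when the law has a density.

\subsection{Comparison with convex relaxation}

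The following example is essentially the one of Lecu\'e and Mendelson \cite{LM}. We include the proof to show that neither a group norm nor the box repairs the convex approach. Let $e_1$ be the first coordinate vector.

\begin{proposition}\label{prop-convex}
Let $M\ge1$ and $n\ge144m^2\log(6m)$. Let the entries of $A$ be symmetric, with modulus $6m$ with probability $(6m)^{-2}$ and modulus $1$ otherwise. With probability at least $1-1/(9m)$, there is $y\in\Omega$ with $Ay=Ae_1$ and $\|y\|_1\le1/2$. On this event, $e_1$ does not minimize over $\{x\in\Omega\mid Ax=Ae_1\}$ any norm that takes the same value at all coordinate vectors.
\end{proposition}

\begin{proof}
The first column has no entry of modulus $6m$, except with probability $1/(18m)$. A given column has exactly one such entry, located in a given row, with probability at least $1/(72m^2)$. Except with probability $2m\exp(-n/(72m^2))\le1/(18m)$, each of the $2m$ rows has such a column. These columns form a square matrix $A'$ with diagonal entries $\pm6m$ and other entries $\pm1$. It satisfies $\|A'z\|_1\ge4m\|z\|_1$ for all $z$, so it is invertible. Since $\|Ae_1\|_1=2m$, solving $A'z=Ae_1$ and extending $z$ by zeros gives $y$. The last claim follows from the triangle inequality.
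\end{proof}

These entries have variance at most $2$, and they satisfy the small-ball condition with $\theta=1/2$. Basis pursuit and the noiseless sparse group Lasso thus fail on a $1$-sparse signal with $m$ of order $\sqrt{n/\log n}$. For the same law, Algorithm~\ref{alg} recovers all $1$-sparse signals in $\Omega$ from $O(\log n)$ of the rows.

\section{Conclusion}\label{sec5}

We replaced the quadratic model in sparse group hard thresholding by the one-coordinate sections of a bounded loss. For matrices with independent entries, identically distributed within each column, the resulting method recovers all sparse group signals in a box from $O(H+p^{-1}\log(2n))$ noiseless measurements with high probability. Under a small-ball condition it is also stable against noise and outliers. For such matrices, the moment assumptions needed by basis pursuit are therefore not needed for efficient recovery.

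The constants in our proofs are far from practical, and we have not tested the method numerically. Independence within a row is used in Lemmas~\ref{lem-mean} and~\ref{lem-med}, and we make no claim for rows with dependent entries.

\end{document}
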